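# A Square-Root Law for Coverage Allocation in Generative Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

ORCA ranks $K$ samples from a conditional generator and learns one radius per rank from labelled data. We show that it needs order $K$ labelled points in the worst case, and we determine how far this can be reduced.

Suppose the samples are ranked by a score, such as a density or the nearest-neighbor distance to a reference sample, and some radii with summed ball volume $V$ have coverage $1-\alpha$. For any fixed $\gamma>0$, we give a polynomial-time learner that uses $O(\sqrt K\log K/\varepsilon)$ labelled points and $\lceil(1+\gamma)K\rceil$ samples per input. It reaches coverage $1-\alpha-\varepsilon$ with expected summed volume at most $(1+\gamma)\ln\frac{1-\alpha}{\varepsilon}\cdot V$. The bounds hold for every data distribution, generator and dimension.

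For fixed small $\varepsilon$ and any constant volume factor, $\Omega(\sqrt K\log K)$ points are necessary when the radii do not depend on the input, and $\Omega(\sqrt K)$ are necessary for arbitrary prediction sets. Unless NP = RP, no polynomial-time learner of sample-centered balls achieves a factor below $\ln\frac{1-\alpha}{\varepsilon}$. Up to logarithms, the square-root law also holds for in-sample nearest-neighbor ranking when the number of samples is binomial with mean $K$.

## 1 Introduction

Probabilistic conformal prediction (PCP) [1] draws $K$ samples from a generator and surrounds each with a ball of one calibrated radius. ORCA, proposed by Zheng and Zhu [2], sorts the samples by local density and gives each rank its own radius. It fits the $K$ radii on an exploration split by minimizing the summed ball volume under an empirical coverage constraint, and then rescales them on a calibration split.

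Calibration makes the set valid however the radii were fitted, but efficiency depends on whether the fit generalizes. The asymptotic analysis in [2] lets both $K$ and the exploration size grow without relating them. Counting parameters suggests that order $K$ labelled points are needed. Generator samples can be drawn at will while labels cannot, so this would limit how many samples are worth drawing.

The parameter count overstates the difficulty. Discarding a small fraction of the samples moves the sample of rank $r$ by a random amount of order $\sqrt r$, so nearby ranks are almost interchangeable. We turn this observation into matching upper and lower bounds. The main contributions are:

1. *A square-root learner.* Under any score ranking, $O(\sqrt K\log K/\varepsilon)$ labelled points suffice to compete with the best $K$ radii. The learner uses slightly more samples, loses $\varepsilon$ in coverage, and pays a factor arbitrarily close to $\ln\frac{1-\alpha}{\varepsilon}$ in summed volume (Theorem 3.4). A separate argument gives $\widetilde O(\sqrt K/\varepsilon)$ for in-sample nearest-neighbor ranking with a binomial number of samples.

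2. *A matching statistical lower bound.* For volume factor $A$ and large $K$, a learner whose radii do not depend on the input needs $\Omega(\sqrt K\log K/(A\varepsilon))$ points, even for scalar responses. Allowing arbitrary prediction sets removes at most the logarithm from this bound (Theorem 4.1).

3. *A matching computational lower bound.* Unless NP = RP, the factor $\ln\frac{1-\alpha}{\varepsilon}$ is optimal among polynomial-time learners of sample-centered balls under score ranking (Theorem 4.2).

4. *A separation from ORCA.* With at most $c_\alpha K$ exploration points, ORCA can be worse than equal radii by an unbounded factor, even with an exact generator (Proposition 4.3).

**Related Work.** The closest earlier guarantee is that of Bai et al. [3], who analyze constrained empirical risk minimization over classes of prediction sets. The class of $K$ rank thresholds has VC dimension $K$, so their argument gives $O(K/\varepsilon^2)$ labelled points with no loss in volume, provided the integer program is solved exactly. Finite-class guarantees appear in [4, 5]. None of these results uses the distribution of the ranks. Other recent work concerns different resources. Zheng and Zhu [6] allocate the number of generator samples across inputs, and Ohn [7] gives minimax rates for highest-density sets in terms of conditional density estimation.

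Several of our tools are borrowed. Subsampling $K$ out of $N$ generator samples is used in [6] to estimate coverage. The greedy inequality is from [8]. Poisson rounding, Maurey's sparsification by sampling, and the edge count for monotone Boolean functions [9] are standard. Theorem 4.2 is a short reduction from Feige, Lovász and Tetali [10], who build on Feige [11]. To our knowledge, the compression of rank allocations in Lemmas 3.1 and 3.2 and the resulting sample complexity are new.

## 2 Preliminaries

Let $(X,Y)\sim P$ with $Y\in\mathbb R^d$, and let $\hat p(\cdot\mid x)$ be any generator. Its *draws* at $X$ are conditionally i.i.d. and independent of $Y$. Write $\mathcal B(z,v)$ for the closed ball of **volume** $v$ centered at $z$. Throughout, $K\ge2$ and $m=\lceil\sqrt K\rceil$.

*Rankings.* We consider two settings. Ties are broken by i.i.d. continuous labels attached to the draws.

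- **(S) Score ranking.** There are $K$ draws, sorted by a score $s(X,z,\xi)$. The auxiliary randomness $\xi$ is independent of the draws and $Y$ given $X$. This includes density ranking and the average $m$-nearest-neighbor ($m$-NN) distance to an independent reference sample [2, Appendix A].
- **(N) In-sample ranking.** There are $\mathrm{Bin}(2K,1/2)$ draws, sorted by the average distance to their $m$ nearest draws, each draw counting as its own neighbor. Missing neighbors are at infinite distance. This is the default ranking of [2], with a randomized number of draws.

An *allocation* assigns a volume $v_r\ge0$ to each rank $r$ and predicts $\bigcup_r\mathcal B(Z_{(r)},v_r)$, where $Z_{(r)}$ is the draw of rank $r$, if there is one. Its *cost* is $\sum_r v_r$, which is ORCA's objective. Its *coverage* is the probability that the union contains $Y$.

*Rules.* A *rule* is a randomized procedure that, given $x$, returns finitely many balls centered at draws. Its cost is the expected sum of their volumes, which bounds the expected volume of their union. A rule is *input-blind* if the law of its multiset of radii does not depend on $x$. An important special case is a *rank rule*: an allocation for some fixed number of draws, sampled afresh and independently for each input.

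*The allocation problem.* Let $0<\varepsilon\le(1-\alpha)/2$. A learner receives $n$ i.i.d. labelled points, access to the generator and the ranking, and a number $V>0$. It is promised that some allocation of cost at most $V$ has coverage at least $1-\alpha$. It *succeeds with factor $A$* if it outputs a rule with cost at most $AV$ and coverage at least $1-\alpha-\varepsilon$. Put
$$A^\star=\ln\frac{1-\alpha}{\varepsilon}.$$
The notation $O_\eta$ hides constants that depend only on $\eta$.

## 3 Proposed Method

We keep ORCA's three stages and change what is fitted. All proofs are in Appendix A.

### 3.1 Stage 1: Pooling the Ranks

For each labelled point, generate $N$ draws. Let $\omega$ denote the resulting record: the point, the draws and all randomness used for ranking.

A *template* $c$ consists of a volume $v_c$ and a randomized way of selecting one draw as the center. Define
$$a_c(\omega)=v_c^{-1}\Pr(\text{a ball of template }c\text{ contains }Y\mid\omega).$$
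Given $M$ templates and $w\in[0,\infty)^M$, the rule $\mathcal R_w$ independently places $\mathrm{Poisson}(w_c/v_c)$ balls of each template, with independently selected centers. Its cost is at most $\|w\|_1$, and its coverage is
$$F(w)=\mathbb E\big[1-e^{-\langle w,a(\omega)\rangle}\big].\tag{1}$$

Fix $\eta\in(0,1/10]$. We use the volumes $(\eta V/N)(1+\eta)^\ell$ for $\ell=0,1,\dots$, up to the first that is at least $V$. There are $O_\eta(\log K)$ of them for both choices of $N$ below.

In setting (S), take $N=K+\lceil\eta K\rceil$ and split the $N$ ranks into $O_\eta(\sqrt K)$ consecutive blocks. The block containing rank $s$ has length about $\eta^{3/2}\sqrt{\min(s,N-s)}$. A template is a block and a volume, and its center has a uniformly random rank in the block. Keeping only the largest ball at each rank shows that $\mathcal R_w$ is a rank rule.

**Lemma 3.1 (Compression for score ranking).** *In setting (S), there are $M=O_\eta(\sqrt K\log K)$ such templates with the following property. Under the promise, some $w^\star$ satisfies*
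$$\|w^\star\|_1\le(1+\eta)(1+2\eta)V,\qquad \mathbb E\min\{1,\langle w^\star,a\rangle\}\ge1-\alpha .$$

In setting (N), removing a draw changes the scores of the others, so the block argument does not apply. We take $N=2K$ and select centers by ranking random subsets of the draws. There are then many templates, but few are needed at once.

**Lemma 3.2 (Compression for in-sample ranking).** *In setting (N), there are $M=O_\eta(K\log K)$ templates, with $a(\omega)$ computable in polynomial time and $\mathcal R_w$ input-blind, with the following property. Under the promise, some $w^\star$ with $O_\eta(\sqrt K\log^{5/2}K\,\log(1/\varepsilon))$ nonzero coordinates satisfies*
$$\|w^\star\|_1\le(1+O(\eta))V,\qquad \mathbb E\min\{1,\langle w^\star,a\rangle\}\ge1-\alpha-2\eta\varepsilon .$$

### 3.2 Stage 2: Greedy Allocation on Fresh Batches

> **Algorithm 1.** Input: templates, a cost bound $W$, a sparsity bound $M_0\le M$, and batch sizes $n_1,\dots,n_J$ (given in Appendix A.3).
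> 1. Set $w=0$ and $h=\eta^2W/M_0$.
> 2. For $j=1,\dots,J$, take $n_j$ fresh records. Then, $M_0$ times, add $h$ to the coordinate of $w$ that most increases the empirical version of (1) on these records.
> 3. Return $\mathcal R_w$.

**Proposition 3.3 (Learning a sparse allocation).** *Let $0<\varepsilon<\beta\le1$ and $0<\delta<1$. Algorithm 1 uses $O_\eta\big((M_0\log(2M/M_0)+\log(1/\delta))/\varepsilon\big)$ records and returns $w$ with*
$$\|w\|_1\le W\Big(\frac{\ln(\beta/\varepsilon)}{1-5\eta}+\eta^2\Big).$$
*If some $w^\star$ with at most $M_0$ nonzero coordinates has $\|w^\star\|_1\le W$ and $\mathbb E\min\{1,\langle w^\star,a\rangle\}\ge\beta$, then $F(w)\ge\beta-\varepsilon$ with probability at least $1-\delta$.*

**Theorem 3.4 (Square-root sample complexity).** *Fix $\gamma>0$. In each setting, a polynomial-time learner succeeds with factor $(1+\gamma)A^\star$, with probability at least $1-\delta$, for every $P$, generator and $d$.*

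*(a) In setting (S), it outputs a rank rule on at most $\lceil(1+\gamma)K\rceil$ draws and uses*
$$n=O_\gamma\Big(\frac{\sqrt K\log K+\log(1/\delta)}{\varepsilon}\Big).$$

*(b) In setting (N), it outputs an input-blind rule on $2K$ draws and uses*
$$n=O_\gamma\Big(\frac{\sqrt K\log^{7/2}K\,\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big).$$

### 3.3 Stage 3: Calibration

Rescaling the radii on a calibration split restores finite-sample validity, as in [2]. A little validation data also removes the need to know $V$. Let $\mathrm{OPT}(\alpha')$ be the infimal cost of an allocation with coverage at least $1-\alpha'$.

**Corollary 3.5 (A valid conformal procedure).** *In setting (S), let $\gamma>0$ and $0<\varepsilon<\alpha/3$. There is a polynomial-time procedure that uses at most $\lceil(1+\gamma)K\rceil$ draws per input and*
$$O_\gamma\big(\sqrt K\log K/\varepsilon+\log(2\log(2K)/\delta)/\varepsilon^2\big)$$
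*labelled points in total. Its marginal coverage is at least $1-\alpha$. With probability at least $1-\delta$, its cost is at most $(1+\gamma)\ln(1/\varepsilon)\,\mathrm{OPT}(\alpha-3\varepsilon)$.*

## 4 Lower Bounds

The first bound allows unlimited computation and unlimited draws, and the learner may know the generator exactly.

**Theorem 4.1 (Labelled points).** *There is an absolute constant $c>0$ such that the following holds. Let $A\ge1$, $0<\varepsilon\le\min\{\alpha,(1-\alpha)/3\}$, $K\ge K_0(A,\varepsilon)$ and $d=1$. Rank by $m$-NN distance, either to a reference sample of size $K$, or in-sample with $K$ draws, or as in (N). Suppose a learner succeeds with factor $A$, with probability at least $2/3$, on every instance.*

*(a) If it outputs input-blind rules, then $n\ge c\sqrt K\log K/(A\varepsilon)$.*

*(b) If it may output arbitrary randomized prediction sets, with expected length as the cost, then $n\ge c\sqrt K/(A\varepsilon)$.*

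Thus, for fixed $\alpha$, $\varepsilon$ in this range and fixed $A>A^\star$, the sample complexity of learning rank rules in setting (S) is $\Theta(\sqrt K\log K)$. The hard instances use a misspecified generator. This is unavoidable, since a generator known to be exact could simulate the labels.

**Theorem 4.2 (Volume factor).** *Fix $\alpha\in(0,1)$, $0<\varepsilon\le(1-\alpha)/2$ and $0<A<A^\star$. Suppose that in setting (S) a learner succeeds with factor $A$ with probability at least $2/3$, and that the learner and its output rule both run in time polynomial in $K$ and $d$. Then NP = RP. This holds even without covariates.*

Finally, ORCA itself does not achieve the square-root rate.

**Proposition 4.3 (ORCA needs order $K$ points).** *Let $K\ge\ln(2/\alpha)$ and $0<\sigma<1/2$. There is a distribution on $\mathbb R$ for which, with an exact generator and any ranking:*

*(i) equal radii achieve coverage $1-\alpha/2$ at cost $2K\sigma$;*

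*(ii) with at most $\frac{1-\alpha}{4\ln(2/\alpha)}K$ exploration points, the calibrated sets of ORCA-MILP and ORCA-Greedy have expected length at least $(1-\alpha)/2$.*

The ratio between the two is unbounded as $\sigma\to0$.

## 5 Discussion and Future Work

For polynomial-time learning under score ranking, both the dependence on $K$ and the volume factor are now determined. The results are worst-case and the constants are not optimized, so they do not predict performance at the values $K\le50$ used in [2].

Two questions remain. First, we do not know whether a learner with unlimited time can reach factor $1$ with $o(K)$ labelled points. Second, our upper bound for in-sample ranking randomizes the number of draws. For exactly $K$ draws we prove only the lower bound.

## A Proofs

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical c.d.f. of $n$ i.i.d. points has uniform error at least $t$ with probability at most $2e^{-2nt^2}$.

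In A.1 and A.2, round each volume of the promised allocation up to the grid, and call the result $(v_r)$. Coverage does not decrease, and $\sum_rv_r\le(1+\eta)V+\eta V=(1+2\eta)V$.

### A.1 Proof of Lemma 3.1

Realize the $K$ draws of the promised allocation as a uniformly random $K$-subset of the $N$ draws. A score ranking preserves relative order under subsampling. Hence, given $\omega$, rank $r$ of the subset is rank $s$ of the full sample with probability
$$\pi_r(s)=\binom{s-1}{r-1}\binom{N-s}{K-r}\Big/\binom NK .$$
This sequence is log-concave in $s$ with interval support, so it is unimodal.

**Step 1: Anti-concentration.** Put $\mu_s=\min(s-1,N-s)$. Given that $s$ is in the subset, the number of subset members before it is hypergeometric. Since $N\le2K$, its variance is
$$\frac{(s-1)(N-s)}{N-1}\cdot\frac{K-1}{N-1}\cdot\frac{N-K}{N-2}\ \ge\ \frac{\mu_s}2\cdot\frac13\cdot\frac\eta2 .$$
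A hypergeometric variable is distributed as a sum of independent Bernoulli variables [12]. If such a sum has variance $\sigma^2$, Fourier inversion bounds each of its point probabilities by
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos t)}dt\le\frac1{2\pi}\int_{\mathbb R}e^{-2\sigma^2t^2/\pi^2}dt\le\frac1\sigma .$$
Therefore
$$\sqrt{\mu_s}\,\pi_r(s)\le\sqrt{12/\eta}\qquad\text{for all }r,s.\tag{2}$$

**Step 2: Blocks.** Let $\theta=\eta^{3/2}/8$. Partition the left half of $[N]$ from left to right, giving the block that starts at $s$ length $1+\lfloor\theta\sqrt{s-1}\rfloor$ and truncating at the midpoint. Partition the right half symmetrically. Every block $I$ then satisfies $|I|-1\le\theta\sqrt{\mu_s}$ for all $s\in I$. At most $1+2^{i/2}/\theta$ left blocks start with $s-1\in[2^i,2^{i+1})$, so there are $O(\sqrt N/\theta)$ blocks.

We claim that, for every $r$,
$$\sum_I|I|\max_{s\in I}\pi_r(s)\le1+\eta.\tag{3}$$
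Let $s_0$ be a mode of $\pi_r$. For $0\le t<\pi_r(s_0)$, the set $U_t=\{s:\pi_r(s)>t\}$ is an interval $[s_1,s_2]$ containing $s_0$. Only the blocks containing $s_1$ and $s_2$ can meet $U_t$ without lying inside it. Since $s\mapsto\sqrt{\mu_s}$ is 1-Lipschitz on the integers,
$$\sum_{I\cap U_t\ne\emptyset}|I|-|U_t|\le\theta(\sqrt{\mu_{s_1}}+\sqrt{\mu_{s_2}})\le\theta\big(2\sqrt{\mu_{s_0}}+|U_t|\big).$$
Integrate over $t$, using $\int|U_t|\,dt=1$ and (2). The left side of (3) exceeds $1$ by at most $\theta(2\sqrt{12/\eta}+1)\le\eta$.

**Step 3: Domination.** Set
$$w^\star_{I,v}=v\,|I|\sum_{r:\,v_r=v}\max_{s\in I}\pi_r(s).$$
By (3), $\|w^\star\|_1\le(1+\eta)\sum_rv_r$. Writing $Z_{(s)}$ for rank $s$ in the full sample,
$$\langle w^\star,a(\omega)\rangle\ge\sum_r\sum_s\pi_r(s)\,\mathbf 1\{Y\in\mathcal B(Z_{(s)},v_r)\}.$$
By the union bound, the right side is at least the conditional probability, given $\omega$, that the allocation $(v_r)$ covers $Y$. That probability is at most $1$ and has mean at least $1-\alpha$. ∎

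### A.2 Proof of Lemma 3.2

Fix $\omega$. Let $S$ contain each of the $N=2K$ draws independently with probability $1/2$, so that $S$ realizes setting (N). Let $\pi(r,s)$ be the probability that draw $s$ belongs to $S$ and has rank $r$ there.

**Step 1: Anti-concentration.** With $\Lambda=\sqrt{6N\ln N}$, we claim that for $r\ge2m$,
$$(r-m)\,\pi(r,s)\le\Lambda\sum_{r'<r}\pi(r',s)+N^{-2}.\tag{4}$$

Order the other draws by distance from draw $s$. Condition on $s\in S$, and on the membership in $S$ of the shortest initial segment that contains $m-1$ members. If there is no such segment, rank $r$ is impossible. This conditioning fixes the score of $s$. Membership of the remaining set $R$ of draws is still uniform on $\{0,1\}^R$.

Let $f(S)$ be the rank of $s$. Adding a draw cannot increase any score, so $f$ is nondecreasing on this cube and $\mathcal D=\{f<r\}$ is a down-set. If $f(S)=r$, then at least $r-m$ predecessors of $s$ lie in $R$. Removing any one of them lowers $f$. So at least $r-m$ edges of the cube join $S$ to $\mathcal D$.

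The number of edges leaving a down-set is the number of upward edges from its members minus the number of internal edges. This equals $\sum_{S\in\mathcal D}(|R|-2|S\cap R|)$. Hoeffding's inequality now gives
$$(r-m)\Pr(f=r)\le\mathbb E\big[\mathbf 1_{\mathcal D}\,(|R|-2|S\cap R|)\big]\le\Lambda\Pr(f<r)+Ne^{-\Lambda^2/(2N)} .$$
Averaging over the conditioning proves (4).

**Step 2: Templates.** For each grid volume $v$, we use two kinds of template. Template $(r,v)$ takes the draw of rank $r$ in a fresh $S$. The *diffuse* template $(i,v)$, for $i\le\lceil\log_2N\rceil$, does the same with $r$ uniform in $[2^i]$. No ball is placed if $r>|S|$, an event that does not depend on $x$. Thus $\mathcal R_w$ is input-blind.

Let $p_{r,v}$ and $\bar p_{i,v}$ be the probabilities, given $\omega$, that these templates cover $Y$. Sum (4) over the draws whose ball of volume $v$ contains $Y$. For $r\ge2m$ and $2^{i-1}<r\le2^i$, this gives
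$$p_{r,v}\le4\Lambda\,\bar p_{i,v}+1/N.\tag{5}$$

**Step 3: Sparsification.** Divide the ranks $r\ge2m$ into $O_\eta(\log^2K)$ groups $g=(i,v)$, according to $2^{i-1}<r\le2^i$ and $v_r=v$. Let $k_g$ be the size of group $g$, and put
$$b=\frac{\eta^2}{8\ln(1/(\eta\varepsilon))},\qquad L=\Big\lceil\frac{5\Lambda}{\eta b}\Big\rceil.$$
Call $w_c/v_c$ the *intensity* of template $c$. Construct a random $w^\star$ as follows.

- Give each $(r,v_r)$ with $r<2m$ intensity $1/(1-\eta)$.
- From each nonempty group, sample $L$ ranks independently and uniformly. Each sampled rank adds intensity $k_g/((1-\eta)L)$ to its template.
- Give the diffuse template of each group intensity $\eta k_g$.

Every outcome has cost at most $((1-\eta)^{-1}+\eta)\sum_rv_r$ and support of size $2m+O_\eta(L\log^2K)$, as required.

Let $\lambda=\sum_rp_{r,v_r}$, which is at least the conditional coverage of $(v_r)$ given $\omega$. We show that, for every $\omega$,
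$$\mathbb E_{w^\star}\min\{1,\langle w^\star,a\rangle\}\ge\min\{1,\lambda\}-\eta\varepsilon.\tag{6}$$

If $\eta k_g\bar p_{i,v}\ge1$ for some group, the left side equals $1$. Otherwise (5) gives $k_gp_{r,v}\le5\Lambda/\eta$ for every rank in every group. The first two items then contribute $\tilde\lambda/(1-\eta)$ to $\langle w^\star,a\rangle$. Here $\tilde\lambda$ has mean $\lambda$ and is a sum of independent terms in $[0,b]$, after splitting its deterministic part into small pieces.

- If $\lambda\ge1/2$, Chernoff's bound gives $\Pr(\tilde\lambda<(1-\eta)\lambda)\le e^{-\eta^2/(4b)}\le\eta\varepsilon$.
- If $\lambda<1/2$, then $\mathbb E(\tilde\lambda-1)_+\le\mathbb Ee^{(\tilde\lambda-1)/b}\le e^{((e-1)/2-1)/b}\le\eta\varepsilon$. Hence $\mathbb E\min\{1,\tilde\lambda\}\ge\lambda-\eta\varepsilon$.

This proves (6). Average over $\omega$ and fix an outcome $w^\star$ that does at least as well as the mean.

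**Step 4: Computability.** Add to each record a pool of $Q$ independent subsets $S$, and let each ball choose its subset uniformly from the pool. The new vector $a$ can be computed exactly. Given the old record, the new $\langle w^\star,a\rangle$ is an average of $Q$ i.i.d. terms. Their mean is the old value, and each is bounded by the total intensity, which is $O(N/\eta)$. Taking $Q$ of order $N^2/(\eta^4\varepsilon^2)$ changes $\mathbb E\min\{1,\langle w^\star,a\rangle\}$ by at most $\eta\varepsilon$. ∎

### A.3 Proof of Proposition 3.3

Put $\rho=\eta^2(1-5\eta)$ and $b_j=\beta(1-\rho)^j$, and let $J$ be the least integer with $b_J\le\varepsilon$. Define
$$\delta_j=\delta\,2^{-(J-j+1)},\qquad H_j=M_0\ln\frac{2eM}{M_0}+\ln\frac2{\delta_j},\qquad n_j=\Big\lceil\frac{2H_j}{\eta^4b_{j-1}}\Big\rceil .$$
Each batch adds $\eta^2W$ to $\|w\|_1$, and $J\le\rho^{-1}\ln(\beta/\varepsilon)+1$. This gives the cost bound. Since $b_{j-1}>\varepsilon(1-\rho)^{-(J-j)}$, summing the $n_j$ gives the sample bound.

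It remains to show by induction that the gap $\beta-F(w)$ after batch $j$ is at most $b_j$, except with probability $\sum_{i\le j}\delta_i$. Condition on the earlier batches. Let $w$ be the current vector and $g\le b_{j-1}$ its gap. We may assume $g\ge0$, since $F$ is monotone. Write
$$G(u)=F(w+u)-F(w)=\mathbb E\big[e^{-\langle w,a\rangle}(1-e^{-\langle u,a\rangle})\big],$$
and let $\hat G$ be its empirical version on batch $j$.

**A good increment exists.** Round $\eta w^\star$ up coordinatewise to multiples of $h$, and call the result $u^\star$. It consists of at most $T=M_0(1+\eta)/\eta$ steps of size $h$. For $\lambda\ge0$ we have $1-e^{-\eta\lambda}\ge(1-e^{-\eta})\min\{1,\lambda\}$. Also $xy\ge y-(1-x)$ for $x,y\in[0,1]$. Hence
$$G(u^\star)\ge(1-e^{-\eta})\,g .$$

**Greedy captures its share.** The function $1-e^{-x}$ is increasing and subadditive on $[0,\infty)$. So from any $u$, some step of size $h$ increases $\hat G$ by at least $(\hat G(u^\star)-\hat G(u))/T$. After $M_0$ steps, the increment $\hat u$ satisfies
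$$\hat G(\hat u)\ge\big(1-e^{-\eta/(1+\eta)}\big)\hat G(u^\star).$$

**The gain generalizes.** The summands of $\hat G(u)$ lie in $[0,1]$, so $\mathbb Ee^{tn_j\hat G(u)}\le e^{n_jG(u)(e^t-1)}$ for all real $t$. There are at most $\binom{M+M_0-1}{M_0}\le(2eM/M_0)^{M_0}$ possible values of $\hat u$. Apply Markov's inequality with $t=\eta$ to each of them, and with $t=-\eta$ to $u^\star$. With probability at least $1-\delta_j$,
$$G(\hat u)\ge(1-\eta)\hat G(\hat u)-\frac{H_j}{\eta n_j},\qquad \hat G(u^\star)\ge(1-\eta)G(u^\star)-\frac{H_j}{\eta n_j}.$$

Together these give $G(\hat u)\ge\eta^2(1-4\eta)g-\eta^3b_{j-1}$. The new gap is therefore at most $(1-\rho)b_{j-1}=b_j$. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

For part (a) of the theorem, apply Proposition 3.3 to Lemma 3.1 with $M_0=M$ and $\beta=1-\alpha$. For part (b), apply it to Lemma 3.2 with $\beta=1-\alpha-2\eta\varepsilon$ and slack $(1-2\eta)\varepsilon$. Since $A^\star\ge\ln2$, the cost in both cases is at most $(1+O(\eta))A^\star V$. Choose $\eta$ small in terms of $\gamma$.

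For the corollary, write $\mathrm{OPT}=\mathrm{OPT}(\alpha-3\varepsilon)$. We use four independent splits and allow failure probability $\delta/4$ on each.

1. Let $D$ be the least volume of a ball that is centered at one of $K$ draws and contains $Y$. Let $\hat v$ be its empirical $(1-\alpha+2\varepsilon)$-quantile. By DKW, $\Pr(D\le\hat v)\ge1-\alpha+\varepsilon$ and $\Pr(D<\hat v)<1-\alpha+3\varepsilon$. Hence $\mathrm{OPT}\ge\hat v$, while the *equal allocation* $v_r=\hat v$ has cost $K\hat v$ and coverage at least $1-\alpha+\varepsilon$. If $\hat v=0$, use it and skip to step 4.

2. Run Theorem 3.4(a), with promised coverage $1-\alpha+3\varepsilon$, for each of the $O_\eta(\log K)$ values $V=\hat v(1+\eta)^\ell\le(1+\eta)K\hat v$ with $\ell\ge1$. If $\mathrm{OPT}<K\hat v$, one of them lies in $(\mathrm{OPT},(1+\eta)\mathrm{OPT}]$, and its output has coverage at least $1-\alpha+2\varepsilon$. Only that run needs to succeed, so all runs may share their data.

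3. Estimate the coverage of every output to within $\varepsilon/2$. Among the equal allocation and the outputs with estimate at least $1-\alpha+3\varepsilon/2$, choose the one with the smallest cost bound. It has coverage at least $1-\alpha+\varepsilon$ and cost at most $(1+O(\eta))\ln(1/\varepsilon)\,\mathrm{OPT}$.

4. Score each calibration point by the least rescaling of its freshly sampled radii that covers it, and take the split-conformal quantile. Calibration and test scores are i.i.d., so marginal coverage is at least $1-\alpha$ whether or not the earlier steps succeed. If they do, Hoeffding's inequality shows that $O(\log(2/\delta)/\varepsilon^2)$ calibration points make the rescaling factor at most $1$. ∎

### A.5 Proof of Theorem 4.1

**The instances.** Let $B=\lfloor\sqrt K/8\rfloor$ and $L=K/B$, so that $L\in[8\sqrt K,9\sqrt K]$ for large $K$. For (a), let $\mathcal J$ be the set of integers $j$ with $K^{1/8}\le2^j\le K^{1/4}$. For (b), let $\mathcal J$ consist of one such integer. Put
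$$J=|\mathcal J|,\qquad k=\lfloor B/(512A)\rfloor,\qquad V=64Jk .$$

The input $X$ is uniform on $\mathcal J$. Given $X=j$, the generator is uniform on the atoms $z_{b,i}=iK^{b+1}$, for $b\in[B]$ and $i\in[2^j]$. Call $b$ the *window* of the atom. Define targets of length one by
$$T_{j,b}=\bigcup_{i\le2^j}\big[z_{b,i}+2^{-j},\ z_{b,i}+2^{1-j}\big].$$

Choose hidden windows $b_{j,\ell}$ independently and uniformly from $[B]$, for $j\in\mathcal J$ and $\ell\in[k]$. Given $X=j$, the response has one of three types.

- *Hard*, with probability $4\varepsilon$: choose $\ell$ uniformly, and let $Y$ be uniform on $T_{j,b_{j,\ell}}$.
- *Easy*, with probability $1-\alpha-3\varepsilon$: $Y=z_{1,1}$.
- *Remote*, with probability $\alpha-\varepsilon$: $Y$ is uniform on $[-4AV/\varepsilon,0]$.

**The promise holds.** The expected number of copies of each atom is $L2^{-j}\in[8K^{1/4},9K^{3/8}]$. Consider two events.

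- Every atom appears between half and twice this often, both among the draws and in the reference sample if there is one. By Chernoff's bound, this has probability $1-o(1)$.
- For every $b$, the number of draws in the first $b$ windows is within $L$ of $bL$. By DKW, this has probability at least $1-2e^{-64}$. In setting (N), apply DKW to all $2K$ slots, with discarded slots ordered last.

On these events, each atom has fewer than $m/2$ copies and each window has at least $m$. An atom of window $b$ is at distance at least $K^{b+1}/2$ from every other atom. So the average $m$-NN distance of a draw in window $b$ lies in $[K^{b+1}/4,\,K^{b+5/4}]$. These ranges are disjoint and increasing in $b$. The draws of window $b$ therefore have ranks in the set $I_b$ of available ranks in $((b-2)L,(b+1)L]$, and $|I_b|\le4L$.

For each pair $(j,\ell)$, sample $16\cdot2^j$ ranks independently and uniformly from $I_{b_{j,\ell}}$, and give them radius $2^{1-j}$. Keep the largest radius at a repeated rank, and give unselected ranks radius zero. Each pair costs at most $64$, so the total cost is at most $V$.

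Given $X=j$ and the two events, an atom of window $b_{j,\ell}$ occupies at least $L2^{-j-1}$ ranks. It is missed with probability at most $(1-2^{-j-3})^{16\cdot2^j}\le e^{-2}$. Hence, for large $K$, some fixed choice of ranks covers hard responses with probability at least $0.85$. Easy responses are covered whenever $z_{1,1}$ is drawn, which has probability $1-o(1)$. Total coverage is at least $1-\alpha-3\varepsilon+3.4\varepsilon-o(1)\ge1-\alpha$.

**A rule can cover few targets.** For a rule with prediction set $\mathcal C$, let $c(j,b)=\mathbb E\big[\,|\mathcal C\cap T_{j,b}|\ \big|\ X=j\big]$. We claim that
$$\sum_{j,b}c(j,b)\le\text{cost}.\tag{7}$$
In (b), this holds because there is one value of $j$ and the targets are disjoint.

In (a), consider a ball of radius $q$ centered at an atom, when $X=j$. If $q<K$, it meets $\bigcup_bT_{j,b}$ in length at most $2^{-j}\mathbf 1\{2^{-j}\le q\}$. If $q\ge K$, it meets that union in length at most $B$. In either case, these bounds sum over $j$ to at most $2q$, the length of the ball. The law of the radii does not depend on $j$, so (7) follows.

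**Conclusion.** We may assume that the learner's output always has cost at most $AV$, replacing it by the empty rule otherwise. Reveal to the learner the type of each labelled point, and the values of $\ell$ and $b_{j,\ell}$ for each hard one. In expectation, at most $4\varepsilon n$ hidden windows are revealed. The others remain uniform and independent of the output.

Let $H=(Jk)^{-1}\sum_{j,\ell}c(j,b_{j,\ell})$ be the coverage of hard responses. If $n\le Jk/(32\varepsilon)$, then (7) gives
$$\mathbb EH\le\frac{4\varepsilon n}{Jk}+\frac{AV}{JB}\le\frac18+\frac18 .$$
Remote responses are covered with probability at most $\varepsilon/4$. Total coverage is thus at most $1-\alpha-3\varepsilon+\varepsilon/4+4\varepsilon H$, and success requires $H\ge7/16$. By Markov's inequality, this has probability at most $4/7<2/3$. The same bound then holds for some fixed choice of hidden windows.

Therefore $n>Jk/(32\varepsilon)$. This proves both parts, since $J\asymp\log K$ in (a) and $J=1$ in (b). ∎

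### A.6 Proof of Theorem 4.2

We use the following theorem of [10]. For all constants $c,\zeta>0$, given a $k$-uniform hypergraph on $\nu$ vertices and $t=\nu/k$, it is NP-hard to distinguish these cases:

- *Yes:* some $t$ vertices meet every edge.
- *No:* every set of $x\le ct$ vertices meets at most a fraction $1-(1-1/t)^x+\zeta$ of the edges.

Call a vertex set that violates the *No* condition a *witness*. Let $\beta=1-\alpha$. Since $\beta e^{-A}>\varepsilon$, we can choose $\zeta\in(0,\alpha)$ with
$$\frac{\beta}{1-\zeta}\,(1-e^{-A}+4\zeta)+\zeta<\beta-\varepsilon.\tag{8}$$
Put $c=A/\zeta$. We may assume $k\ge2$. We may also assume that $t$ is large enough that $(1-1/t)^{At}\ge e^{-A}-\zeta$, since bounded $t$ is handled by enumeration.

Work in dimension $d=2k\nu$. The generator is uniform on the basis vectors $e_1,\dots,e_\nu$, and $e_i$ has score $i$. Represent an edge by its indicator vector. Its squared distance to $e_i$ is $k-1$ if it contains $i$, and $k+1$ otherwise. Take the ball of radius $\sqrt{k-1}$ as the unit of volume. A ball of radius $\sqrt{k+1}$ then has volume at least $(1+2/k)^{k\nu}\ge\nu$.

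With probability $\beta/(1-\zeta)$, let $Y$ be a uniformly random edge. Otherwise let $Y$ be a fixed distant point, chosen so that any ball centered at some $e_i$ and containing it has volume at least $At/\zeta$. Set $V=t$ and $K=\lceil2\nu^2\ln(2/\zeta)\rceil$.

By DKW, with probability at least $1-\zeta$, the draw of rank $\lceil(i-\frac12)K/\nu\rceil$ is $e_i$ for every $i$. In the *Yes* case, unit balls at the ranks of the $t$ covering vertices therefore satisfy the promise.

Run the learner, sample its rule once, and form a vertex set $T$. A ball with radius in $[\sqrt{k-1},\sqrt{k+1})$ contributes its center. A larger ball contributes all vertices, and a smaller ball contributes none. Then $T$ meets every covered edge, and $|T|$ is at most the summed volume. Accept if $T$ is a witness. This never happens in the *No* case.

In the *Yes* case, suppose the learner succeeds. Then $\mathbb E|T|\le At$, and the distant point is covered with probability at most $\zeta$. If $T$ were a witness with probability less than $\zeta$, the expected fraction of edges it meets would be at most
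$$\mathbb E\big[1-(1-1/t)^{|T|}\big]+2\zeta+\Pr(|T|>ct)\le1-e^{-A}+4\zeta,$$
by Jensen's and Markov's inequalities. By (8), coverage would be below $\beta-\varepsilon$, a contradiction. So we accept with probability at least $2\zeta/3$, and NP = RP. ∎

### A.7 Proof of Proposition 4.3

Let $G=\lfloor K/\ln(2/\alpha)\rfloor$, and let $Y$ and the draws be uniform on $\bigcup_{g=1}^G[g,g+\sigma]$. Equal radii $\sigma$ cost $2K\sigma$. They miss $Y$ with probability at most $(1-1/G)^K\le\alpha/2$. This proves (i).

Let $n$ be the exploration size, so that $n\le(1-\alpha)G/2$. In an optimal MILP solution, each ball of positive radius is the only one covering some exploration point, since otherwise its radius could be set to zero. Each step of ORCA-Greedy covers a new exploration point. Both methods therefore return at most $n$ positive radii, and calibration only rescales them.

If all calibrated radii are below $1/2$, each ball meets just one of the $G$ intervals. Coverage is then at most $n/G\le(1-\alpha)/2$. Since marginal coverage is at least $1-\alpha$, some calibrated radius is at least $1/2$ with probability at least $(1-\alpha)/2$. On that event the prediction set has length at least $1$, which proves (ii). ∎
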